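\documentclass[10pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\real}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\barx}{\bar{\boldsymbol{x}}}
\newcommand{\bs}{\boldsymbol{\varsigma}}
\newcommand{\bars}{\bar{\boldsymbol{\varsigma}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
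\newtheorem{remark}{Remark}

\begin{document}

\title{Convergence of the Canonical Primal-Dual Method:\\
A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Wu, Li and Gao on their canonical primal-dual
method asserts that bounded iterates converge to a saddle point. It
cannot be proved as stated: an explicit example in three variables
satisfies every hypothesis, with parameters taken from their
experiments, and its primal iterates do not converge. The other
conclusions are derived here in a few lines from one inequality, under
fewer hypotheses: the dual iterates converge, and every cluster point
is a saddle point. The same inequality gives the full conclusion, with
no boundedness assumption, when the parameters satisfy a summability
condition.
\end{abstract}

\noindent\textbf{Subject Class:} 49N15, 65K05, 90C26\newline
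\textbf{Keywords:} Canonical duality, proximal point method, saddle
point, quasi-Fej\'er sequence, counterexample.

\section{Problems and motivations}

Let $\A$ be a symmetric $n\times n$ matrix and $\bff\in\real^n$. This
paper concerns an algorithm for the nonconvex problem
\begin{equation}
(\calP):\quad \min\Big\{P(\bx)=V(\Lambda(\bx))+\half\la\bx,\A\bx\ra
-\la\bx,\bff\ra \;\Big|\; \bx\in\real^n\Big\},
\end{equation}
in the setting of Wu, Li and Gao \cite{WLG}.

\begin{assumption}\em\mbox{}
\begin{description}
\item[(A1)] $V$ is strictly convex and differentiable on an open convex
set $\calV_a\subset\real^m$ containing $\Lambda(\real^n)$, and
$\calV_a^*=\nabla V(\calV_a)$ is convex.
\item[(A2)] The components of $\Lambda$ are
$\Lambda_i(\bx)=\half\la\bx,\A_i\bx\ra-\la\bx,\bb_i\ra$, with $\A_i$
symmetric.
\item[(A3)] $(\calP)$ has a solution $\bx^*$ for which
$\bars=\nabla V(\Lambda(\bx^*))$ satisfies
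$\A+\sum_i\bar\varsigma_i\A_i\succeq0$.
\end{description}
\end{assumption}

The conditions on the two domains in (A1) are left implicit in
\cite{WLG}, where $V$ is differentiated and the dual problem is treated
as a concave program. The algorithm and the convergence theorem of
\cite{WLG} have no constraints on $\bx$, so none are imposed here.

The algorithm adds a proximal term of weight $\rho_k$ to a saddle
function and relaxes a semidefinite dual constraint by $\mu_k<\rho_k$.
The main result, \cite[Theorem 4]{WLG}, states that the iterates
$(\bx_k,\bs_k)$ converge to a saddle point if $\{\bx_k\}$ is bounded.
It is recalled in full in Section 4. \emph{That statement is false, so
we do not prove it at full strength.} We prove the following instead.
\begin{itemize}
\item Under the original hypotheses, $\{\bs_k\}$ converges and all
cluster points of $\{(\bx_k,\bs_k)\}$ are saddle points
(Theorem \ref{main}).
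\item The whole sequence converges if $\mu_k$ decreases fast enough.
The choice $\rho_k=1/k$, $\mu_k=2^{-k}$ works for every problem
(Theorem \ref{full}).
\item For the choice $\rho_k=1/k$, $\mu_k=0.1\rho_k$ used in
\cite{WLG}, a bounded sequence $\{\bx_k\}$ can have a segment of
cluster points (Theorem \ref{counter}).
\end{itemize}

We know of no proof of the statement other than the one offered in
\cite{WLG}, and of no earlier refutation. Other claims of canonical
duality theory have been examined, with counterexamples, by Voisei and
Z\u{a}linescu \cite{VZ,Zal}. Our tools are classical. For $\mu_k=0$ the
algorithm is the proximal point method \cite{Rock} regularized in one
block only, as studied by Ha \cite{Ha} and recently by Li, Rockafellar
and Sun \cite{LRS}. Those works assume monotonicity, which is lost when
$\mu_k>0$. Our basic estimate is the usual three-point inequality of
proximal methods (see \cite{Guler}), and Theorem \ref{full} is a
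quasi-Fej\'er argument (see \cite{Comb}, and \cite{ACP} for proximal
methods with varying convex objectives). The idea of prescribing an
orbit and then interpolating a function that produces it is also known.
Bolte and Pauwels \cite{BP} use it in convex optimization. The closest
example is that of Tao \cite{Tao}, who treats a different algorithm
with a vanishing smoothing parameter by Whitney extension. Here
piecewise linear interpolation in one variable is enough.

Section 2 fixes the notation of canonical duality. Section 3 derives
the basic estimate, and Section 4 deduces the convergence theorems.
The counterexamples are in Section 5, and Section 6 concludes.

\section{Canonical duality theory}

The conjugate
$V^*(\bs)=\sup_{\bxi\in\calV_a}\{\la\bxi,\bs\ra-V(\bxi)\}$ satisfies
the Fenchel--Young inequality
\begin{equation}\label{FY}
\la\bxi,\bs\ra-V^*(\bs)\le V(\bxi),\quad
\text{with equality if and only if }\bs=\nabla V(\bxi).
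\end{equation}
The set $\calV_a^*$ is open. Indeed, fix a small sphere around
$\bxi\in\calV_a$. For $\bs$ near $\nabla V(\bxi)$, strict convexity
makes $V-\la\cdot,\bs\ra$ larger on the sphere than at $\bxi$, so this
function has a critical point inside. Being finite and convex on
$\calV_a^*$, the function $V^*$ is therefore locally Lipschitz there.

Write $\G(\bs)=\A+\sum_i\varsigma_i\A_i$ and
$\btau(\bs)=\bff+\sum_i\varsigma_i\bb_i$. The total complementary
function, which goes back to Gao and Strang \cite{GS}, is
\begin{align*}
\Xi(\bx,\bs)&=\la\Lambda(\bx),\bs\ra-V^*(\bs)
+\half\la\bx,\A\bx\ra-\la\bx,\bff\ra\\
&=\half\la\bx,\G(\bs)\bx\ra-\la\bx,\btau(\bs)\ra-V^*(\bs).
\end{align*}
It is continuous on $\real^n\times\calV_a^*$ and concave in $\bs$. For
$\mu\ge0$ define the convex sets
\[
\calS_\mu^+=\{\bs\in\calV_a^*\;|\;\G(\bs)+\mu I\succeq0\},
\qquad \calS_a^+=\calS_0^+ .
\]

\section{Saddle-point problem}

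\subsection{The unperturbed problem}

Problem $(\calS\calP)$ asks for a saddle point of $\Xi$ on
$\real^n\times\calS_a^+$, minimizing in $\bx$ and maximizing in $\bs$.
The pair $(\bx^*,\bars)$ of (A3) is one, and its dual inequality holds
even outside $\calS_a^+$.

\begin{proposition}
Let $p=\Xi(\bx^*,\bars)$. Then
\begin{equation}\label{saddle}
\Xi(\bx^*,\bs)<p\le\Xi(\bx,\bars)\qquad
\forall\,\bx\in\real^n,\ \bs\in\calV_a^*\setminus\{\bars\}.
\end{equation}
\end{proposition}
\pf The first inequality is (\ref{FY}) at $\bxi=\Lambda(\bx^*)$. The
second holds because $\Xi(\cdot,\bars)$ is convex and
$\nabla_{\bx}\Xi(\bx^*,\bars)=\nabla P(\bx^*)=0$. \epf

\subsection{The perturbed problem}

Given $\bx_k\in\real^n$ and $0\le\mu_k<\rho_k$, put
\[
\Xi_k(\bx,\bs)=\Xi(\bx,\bs)+\frac{\rho_k}{2}\|\bx-\bx_k\|^2 .
\]
For $\bs\in\calS_{\mu_k}^+$ this is a quadratic function of $\bx$ with
Hessian at least $(\rho_k-\mu_k)I$. Its minimizer and its minimum are
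\[
\bx(\bs)=(\G(\bs)+\rho_kI)^{-1}(\rho_k\bx_k+\btau(\bs)),\qquad
P_k^d(\bs)=\Xi_k(\bx(\bs),\bs).
\]

\begin{proposition}
Let $\bs_{k+1}$ maximize $P_k^d$ on $\calS_{\mu_k}^+$, and let
$\bx_{k+1}=\bx(\bs_{k+1})$. Then, for all $\bx\in\real^n$ and
$\bs\in\calS_a^+$,
\begin{equation}\label{key}
\Xi(\bx_{k+1},\bs)-\Xi(\bx,\bs_{k+1})\le
\frac{\rho_k}{2}\|\bx-\bx_k\|^2
-\frac{\rho_k-\mu_k}{2}\|\bx-\bx_{k+1}\|^2 .
\end{equation}
\end{proposition}
\pf The pair $(\bx_{k+1},\bs_{k+1})$ is a saddle point of $\Xi_k$ on
$\real^n\times\calS_{\mu_k}^+$. For completeness we recall the standard
argument \cite[Chapter VI]{ET}. For $\bs\in\calS_{\mu_k}^+$, $0<t<1$
and $\bs^t=(1-t)\bs_{k+1}+t\bs$, concavity gives
\[
P_k^d(\bs_{k+1})\ge\Xi_k(\bx(\bs^t),\bs^t)\ge
(1-t)P_k^d(\bs_{k+1})+t\,\Xi_k(\bx(\bs^t),\bs).
\]
Thus $\Xi_k(\bx(\bs^t),\bs)\le\Xi_k(\bx_{k+1},\bs_{k+1})$, and
$\bx(\bs^t)\to\bx_{k+1}$ as $t\to0$.

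The saddle property and the bound on the Hessian now give
\[
\Xi(\bx_{k+1},\bs)\le\Xi_k(\bx_{k+1},\bs_{k+1})\le
\Xi_k(\bx,\bs_{k+1})-\frac{\rho_k-\mu_k}{2}\|\bx-\bx_{k+1}\|^2,
\]
which is (\ref{key}). \epf

\section{Quadratic perturbation method}

\begin{algorithm}[Wu, Li and Gao]\label{alg}\em
Choose $\bx_1\in\real^n$. For $k=1,2,\dots$, take a maximizer
$\bs_{k+1}$ of $P_k^d$ on $\calS_{\mu_k}^+$ and put
$\bx_{k+1}=\bx(\bs_{k+1})$.
\end{algorithm}

As in \cite{WLG}, convergence statements concern an infinite run: the
maximizers are assumed to exist and no stopping test is applied. The
hypotheses of \cite[Theorem 4]{WLG} are
\begin{description}
\item[(H1)] $0<\mu_k<\rho_k$, $\rho_k\downarrow0$, $\mu_k\downarrow0$
and $\sum_k\rho_k=\infty$;
\item[(H2)] $\Xi(\bx,\bs)\to-\infty$ as $\|\bs\|\to\infty$, for each
$\bx$;
\item[(H3)] $\{\bx_k\}$ is bounded.
\end{description}
Its conclusion is that $(\bx_k,\bs_k)$ converges to a saddle point of
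$(\calS\calP)$. The next theorem gives all of this except the
uniqueness of the primal cluster point.

\begin{theorem}\label{main}
Let $0\le\mu_k<\rho_k\to0$ and let $\{\bx_k\}$ be bounded. Then
$\bs_k\to\bars$, and $(\barx,\bars)$ is a saddle point of
$(\calS\calP)$ for every cluster point $\barx$ of $\{\bx_k\}$.
\end{theorem}
\pf \textbf{1)} By (\ref{saddle}), the continuous convex function
$g=p-\Xi(\bx^*,\cdot)$ vanishes at $\bars$ and is positive elsewhere.
Taking $(\bx,\bs)=(\bx^*,\bars)$ in (\ref{key}) and using
$p\le\Xi(\bx_{k+1},\bars)$, we get
\[
g(\bs_{k+1})\le\frac{\rho_k}{2}\|\bx^*-\bx_k\|^2\to0 .
\]
On any small sphere around $\bars$ the function $g$ has a positive
minimum, which by convexity also bounds $g$ from below outside the
sphere. Hence $\bs_k\to\bars$.

\textbf{2)} Along a subsequence with $\bx_{k+1}\to\barx$, inequality
(\ref{key}) becomes in the limit
\begin{equation}\label{limit}
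\Xi(\barx,\bs)\le\Xi(\bx,\bars)\qquad
\forall\,(\bx,\bs)\in\real^n\times\calS_a^+ .
\end{equation}
The choices $\bx=\barx$ and $\bs=\bars$ give the two saddle
inequalities. \epf

In particular the original conclusion holds when the saddle point is
unique. It also holds in the non-degenerate case $\G(\bars)\succ0$,
where $\Xi(\cdot,\bars)$ has only one minimizer.

In general we need to know how far the relaxed constraint reaches
beyond the closed convex set $K=\{\bs\in\real^m\,|\,\G(\bs)\succeq0\}$.
There are $C>0$ and $\gamma\in(0,1]$ such that
\begin{equation}\label{eb}
\operatorname{dist}(\bs,K)\le C\mu^\gamma\quad\text{whenever }
\mu\ge0,\ \ \G(\bs)+\mu I\succeq0,\ \ \|\bs-\bars\|\le1 .
\end{equation}
If $\G(\bs^0)\succeq cI$ for some $\bs^0$ and $c>0$ (Slater's
condition), then $(c\bs+\mu\bs^0)/(c+\mu)\in K$, so $\gamma=1$ will do.
Otherwise we use {\L}ojasiewicz's inequality
\cite[Corollary 2.6.7]{BCR}: if $F_1,F_2$ are continuous semialgebraic
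functions on a compact semialgebraic set, and $F_2$ vanishes wherever
$F_1$ does, then $|F_2|^N\le c|F_1|$ for some integer $N\ge1$ and some
$c>0$. Applied on the ball $\|\bs-\bars\|\le1$ to
$F_1=\max\{0,-\lambda_{\min}(\G(\cdot))\}$ and
$F_2=\operatorname{dist}(\cdot,K)$, it gives (\ref{eb}) with
$\gamma=1/N$.

\begin{theorem}\label{full}
Let $0\le\mu_k<\rho_k\to0$ and $\sum_k\mu_k^\gamma/\rho_k<\infty$, with
$\gamma$ as in {\em(\ref{eb})}. Then $(\bx_k,\bs_k)$ converges to a
saddle point of $(\calS\calP)$.
\end{theorem}
\pf Since $\sum_k\mu_k/\rho_k<\infty$, the products
$\theta_k=\prod_{j<k}(1-\mu_j/\rho_j)\le1$ decrease to some $\theta>0$.
Take $\bs=\bars$ in (\ref{key}), use (\ref{saddle}), and multiply by
$2\theta_k/\rho_k$:
\begin{equation}\label{fejer}
\theta_{k+1}\|\bx_{k+1}-\bx\|^2\le\theta_k\|\bx_k-\bx\|^2
+\frac{2\theta_k}{\rho_k}\big(\Xi(\bx,\bs_{k+1})-p\big).
\end{equation}

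\textbf{1)} For $\bx=\bx^*$ the last term is nonpositive. So
$\{\bx_k\}$ is bounded and Theorem \ref{main} applies. Let $\barx$ be a
cluster point.

\textbf{2)} Let $\bpi_k$ be the projection of $\bs_{k+1}$ onto $K$. For
large $k$, (\ref{eb}) gives $\|\bpi_k-\bs_{k+1}\|\le C\mu_k^\gamma$.
Hence $\bpi_k\to\bars$, and eventually $\bpi_k\in\calS_a^+$. Then
$\Xi(\barx,\bpi_k)\le p$ by (\ref{limit}) with $\bx=\bx^*$. As
$\Xi(\barx,\cdot)$ is Lipschitz near $\bars$, it follows that
$\Xi(\barx,\bs_{k+1})-p\le C'\mu_k^\gamma$. Summing (\ref{fejer}) with
$\bx=\barx$ gives, for large $k$,
\[
\theta\sup_{l\ge k}\|\bx_l-\barx\|^2\le
\|\bx_k-\barx\|^2+2C'\sum_{j\ge k}\mu_j^\gamma/\rho_j .
\]
The right side tends to $0$ along a subsequence, so $\bx_k\to\barx$.
\epf

The parameters $\rho_k=1/k$, $\mu_k=2^{-k}$ satisfy both (H1) and the
summability condition, whatever $\gamma$ is. With them the conclusion
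of \cite[Theorem 4]{WLG} holds for every problem satisfying (A1)--(A3),
and neither (H2) nor (H3) has to be assumed.

\begin{remark}\em
Step 1) of the proof in \cite{WLG} infers convergence of $\{\bx_k\}$
from (H1), (H3) and $\sum_k\rho_k\|\bx_{k+1}-\bx_k\|^2<\infty$. The
sequence $\sin\log k$ shows that this inference is invalid, and the two
later steps use the limit of $\{\bx_k\}$. Comparison with a fixed saddle
point already occurs in step 2) there, to bound $\{\bs_k\}$. The
shortcut in Theorem \ref{main} is that this comparison identifies the
dual limit directly, with no descent estimate and no primal limit.
\end{remark}

\begin{remark}\em
It is reported in \cite[Remark 3]{WLG}, on numerical evidence, that
$\rho_k$ need not tend to $0$. Theorem \ref{main} does remain true if
$\rho_k$ is merely bounded and $\mu_k\downarrow0$. The saddle property
of two consecutive steps gives, for $k\ge2$, the descent estimate of
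\cite{WLG},
\[
\Xi(\bx_{k+1},\bs_{k+1})+\frac{\rho_k}{2}\|\bx_{k+1}-\bx_k\|^2
\le\Xi(\bx_k,\bs_{k+1})\le\Xi(\bx_k,\bs_k),
\]
together with $\Xi(\bx_k,\bs_k)\ge\Xi(\bx_k,\bars)\ge p$. Hence
$\rho_k\|\bx_{k+1}-\bx_k\|\to0$. The right side of (\ref{key}) then
tends to $0$ for each $\bx$, which is all that the proof needs.
\end{remark}

\section{Counterexamples}

\begin{theorem}\label{counter}
Let $\rho_k=1/k$ and $\mu_k=0.1\rho_k$. There are a problem $(\calP)$
with $n=3$, $m=2$ and a starting point such that {\em(A1)--(A3)} and
{\em(H1)--(H3)} hold, every step of Algorithm \ref{alg} is uniquely
defined, and $\{\bx_k\}$ does not converge. Moreover, $V$ is strongly
convex on $\real^2$ and has a Lipschitz gradient.
\end{theorem}

Write $\bx=(u,w,y)$ and $\bs=(\varsigma^+,\varsigma^-)$. Take $\A=0$,
$\bff=0$ and
\begin{equation}\label{data}
\Lambda(\bx)=(q+w,\;q-w),\qquad q=uw-\tfrac12y^2 .
\end{equation}
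The Hessian of $q$ has eigenvalues $1,-1,-1$. Therefore
$\G(\bs)+\mu I\succeq0$ if and only if
$|\varsigma^++\varsigma^-|\le\mu$. We choose the orbit first and $V$
afterwards.

\begin{proposition}\label{realize}
Let $0<\mu_k<\rho_k$, and let $u_k,w_k,r_k$, $k\ge1$, be real sequences
with $w_{k+1}=(\rho_k/\mu_k)(u_k-u_{k+1})$. Define
\begin{align*}
s_k&=\frac{\rho_k}{\mu_k}(w_k-w_{k+1})-u_{k+1},&
\varsigma_{k+1}^\pm&=\frac{\mu_k}{2}(1\pm s_k),\\
\lambda_k&=2-r_k+u_{k+1}w_{k+1},&
\xi_{k+1}^\pm&=-2+r_k\pm w_{k+1}.
\end{align*}
Suppose that $\lambda_k\ge0$ and that, for both signs,
$\varsigma_k^\pm$ decreases strictly to $0$ and $\xi_k^\pm$ decreases
strictly to $-2$. Then there is a function $V$ satisfying
{\em(A1)}, {\em(A3)} and {\em(H2)} for which the unique run of
Algorithm \ref{alg} from $(u_1,w_1,0)$ is $\bx_k=(u_k,w_k,0)$.
\end{proposition}
\pf \textbf{1)} For each sign define $\phi_\pm:\real\to\real$ by
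$\phi_\pm(-2)=0$ and $\phi_\pm(\xi_k^\pm)=\varsigma_k^\pm$, $k\ge2$.
Interpolate linearly between consecutive nodes, and continue with slope
$1/20$ outside $[-2,\xi_2^\pm]$. These are continuous increasing
bijections of $\real$. Put
\[
V(\xi^+,\xi^-)=\int_{-2}^{\xi^+}\phi_+(t)\,dt
+\int_{-2}^{\xi^-}\phi_-(t)\,dt .
\]
Then (A1) holds with $\calV_a=\calV_a^*=\real^2$, and
$\nabla V(\bxi_{k+1})=\bs_{k+1}$. The minimum of $V$ is attained at
$(-2,-2)=\Lambda(0,0,2)$, so (A3) holds with $\bx^*=(0,0,2)$ and
$\bars=0$. Condition (H2) holds because
$V^*(\bs)\ge R\|\bs\|-\max_{\|\bxi\|\le R}V(\bxi)$ for every $R>0$.

\textbf{2)} Let $\bx_k=(u_k,w_k,0)$. We have
$\varsigma_{k+1}^++\varsigma_{k+1}^-=\mu_k$, so
$\bs_{k+1}\in\calS_{\mu_k}^+$, and
$\Xi(\bx,\bs_{k+1})=\mu_k(q+s_kw)-V^*(\bs_{k+1})$. By the formulas for
$w_{k+1}$ and $s_k$,
\[
\nabla_{\bx}\Xi_k(\bx_{k+1},\bs_{k+1})=
\begin{pmatrix}
\mu_kw_{k+1}+\rho_k(u_{k+1}-u_k)\\
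\mu_k(u_{k+1}+s_k)+\rho_k(w_{k+1}-w_k)\\
0
\end{pmatrix}=0 .
\]
Thus $\bx_{k+1}=\bx(\bs_{k+1})$.

\textbf{3)} Since $\Lambda(\bx_{k+1})=\bxi_{k+1}+\lambda_k(1,1)$,
\[
\Xi(\bx_{k+1},\bs)=\lambda_k(\varsigma^++\varsigma^-)
+\big[\la\bxi_{k+1},\bs\ra-V^*(\bs)\big].
\]
On $\calS_{\mu_k}^+$ the point $\bs_{k+1}$ maximizes the first term,
and by (\ref{FY}) it is the only maximizer of the bracket. So every
other $\bs\in\calS_{\mu_k}^+$ satisfies
\[
P_k^d(\bs)\le\Xi_k(\bx_{k+1},\bs)<\Xi_k(\bx_{k+1},\bs_{k+1})
=P_k^d(\bs_{k+1}).
\]
The step from $\bx_k$ therefore produces exactly
$(\bx_{k+1},\bs_{k+1})$. \epf

\noindent\textbf{Proof of Theorem \ref{counter}.} Condition (H1) is
clear. Let $\delta=10^{-3}$ and
\[
u_k=\delta\sin\log(k+1)\ \ (k\ge0),\qquad
w_k=10(u_{k-1}-u_k),\quad r_k=\frac1k\ \ (k\ge1).
\]
The first two derivatives of $\sin\log t$ are at most $1/t$ and
$\sqrt2/t^2$ in absolute value. Hence $|w_k|\le10\delta/k$ and
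$|w_k-w_{k+1}|\le15\delta/k^2$, which give
\[
|s_k|\le151\delta,\qquad k|s_k-s_{k+1}|\le301\delta,\qquad
\lambda_k\ge1-10\delta^2>0 .
\]
Consequently $\varsigma_k^\pm\to0$, $\xi_k^\pm\to-2$, and the numbers
\begin{align*}
20k(k+1)\,(\varsigma_{k+1}^\pm-\varsigma_{k+2}^\pm)
&=1\pm\big(s_k+k(s_k-s_{k+1})\big),\\
k(k+1)\,(\xi_{k+1}^\pm-\xi_{k+2}^\pm)
&=1\pm k(k+1)(w_{k+1}-w_{k+2})
\end{align*}
all lie in $[1/2,3/2]$. So Proposition \ref{realize} applies. All
slopes of $\phi_\pm$ lie in $[1/60,3/20]$, so $V$ is strongly convex
with a Lipschitz gradient. The sequence $\bx_k=(u_k,w_k,0)$ is bounded.
Since $\log k$ tends to infinity with increments tending to $0$, its
cluster points fill the segment $[-\delta,\delta]\times\{(0,0)\}$. \epf

The next example shows that the summability condition of
Theorem \ref{full} cannot be weakened to $\mu_k^\gamma/\rho_k\to0$.
\medskip

\noindent\textbf{Example 5.1.} Keep the data (\ref{data}), for which
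(\ref{eb}) holds with $\gamma=1$. Let $\rho_k=1/k$ and
$\mu_k=0.1k^{-1-a}$ with $a\ge0$. If $a>1$, Theorem \ref{full} gives
convergence for every admissible $V$. If $a\le1$, convergence fails for
some $V$, as follows.

Take $u_k=\delta\sin\log\log(k+2)$, $w_{k+1}=10k^a(u_k-u_{k+1})$ and
$w_1=w_2$. Then $w_{k+1}=-10\delta\,W(k)$, where
\[
W(t)=\int_2^3\frac{t^a}{t+\eta}\cdot
\frac{\cos\log\log(t+\eta)}{\log(t+\eta)}\,d\eta,\qquad t\ge1 .
\]
Uniformly in $\eta$, the $j$th derivative in $t$ of each factor is
$O(t^{-j})$ for $j=0,1,2$. The first factor lies in $(0,1]$ and has at
most two monotone pieces. The second tends to $0$ and has derivative
$O(1/(t\log^2(t+2)))$. So both have uniformly bounded variation. It
follows that $w_k\to0$ and, with $M$ independent of $k$ and $\delta$,
\[
\sum_j|w_j-w_{j+1}|\le M\delta,\qquad
|s_k|+k|s_k-s_{k+1}|\le M\delta .
\]
Put $r_k=1/k+\sum_{j>k}|w_j-w_{j+1}|$, so that $\xi_k^\pm$ decreases
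strictly to $-2$. Choose $\delta\in(0,1)$ with $M\delta<1/2$. Then
$\lambda_k\ge1-2M\delta>0$ and $\varsigma_k^\pm\to0$. Since
$\mu_k-\mu_{k+1}\ge\mu_{k+1}/k$,
\[
2(\varsigma_{k+1}^\pm-\varsigma_{k+2}^\pm)
=(\mu_k-\mu_{k+1})(1\pm s_k)\pm\mu_{k+1}(s_k-s_{k+1})
\ge\frac{\mu_{k+1}}{k}(1-M\delta)>0 .
\]
Proposition \ref{realize} again yields a bounded run that does not
converge.

\section{Conclusion}

The convergence theory of the canonical primal-dual method rests on the
single inequality (\ref{key}). Under the hypotheses of \cite{WLG} it
shows that the dual iterates converge and that all cluster points are
saddle points. The primal iterates need not converge under those
hypotheses. They do converge if $\sum_k\mu_k^\gamma/\rho_k<\infty$, and
this condition gives the exact threshold in Example 5.1. Our
counterexamples use a non-quadratic $V$ and a specially chosen starting
point. Whether (H1)--(H3) suffice for quadratic $V$, or for almost every
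starting point, is not decided here.

\end{document}
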